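# How Many Past Episodes Does Safe Transfer Learning Need? Theory and Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In time-variant transfer learning, source data are used to predict target data that arrive in $l$ episodes, each with its own parameter. The mixture strategy of Wu, Manton, Aickelin and Zhu keeps the previous episode and discards the older ones. We ask what discarding costs a learner that must be *safe*: at no parameter value may its expected log-loss regret exceed that of a source-free Bayes predictor by more than $\epsilon$. We determine, up to constant factors, the largest gain that a safe learner keeping $w$ episodes can guarantee on related tasks. For Gaussian means and fixed $\epsilon$, keeping one episode yields a gain of order $l^{3/4}$ in dimension one and $l/\log\log l$ in dimension two. A gain proportional to $l$ requires $\log_2\log l+O(1)$ and $\log^* l+O(1)$ episodes, respectively, and none in higher dimensions. With slightly more memory, a transfer strategy can be made safe at a vanishing cost per episode. The results also cover other location families, heavy-tailed noise and Poisson counts.

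**Key Words:** Time-variant transfer learning, Negative transfer, Mixture strategy, Bounded recall

## 1 Introduction

Transfer learning improves prediction when the source and target are related as the learner believes, and it can do harm when they are not. Wu et al. (2021) express this belief as a prior and analyse the resulting mixture strategy. For online prediction, they show that a well-placed prior lowers the regret, while a prior that excludes the truth makes it linear.

In their time-variant transfer learning (TVTL) problem, the target parameter changes between episodes. Their predictor uses the source data, the current episode and the previous episode. They drop older episodes for two reasons: the posterior becomes hard to compute, and old data combined with a wrong prior may hurt. They note that this choice need not be optimal.

This raises a question. *How many past episodes must a learner keep if it is to benefit from the source and also be protected against negative transfer?* One might expect the answer to be zero whenever past episodes carry no information about the current one. Table 1 shows otherwise.

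| Source-free baseline | Best safe gain, one episode kept | Best safe gain, $w$ episodes kept | Episodes needed for a linear gain |
|---|---|---|---|
| Any prior of finite mass | $O(1)$ | $O(1)$ | order $\log l$ |
| Gaussian, flat prior, $d=1$ | $l^{3/4}$ | $l^{1-2^{-w-1}}$ | $\log_2\log l+O(1)$ |
| Gaussian, flat prior, $d=2$ | $l/\log\log l$ | $l/\log^{(w+1)}l$ | $\log^*l+O(1)$ |
| Gaussian, flat prior, $d\ge3$ | $l$ | $l$ | $0$ |

*Table 1: Results for a fixed tolerance $\epsilon>0$ as $l\to\infty$. Gains are orders of growth for fixed $w$. Here $\log^{(k)}$ is the $k$-fold logarithm and $\log^*l$ is the least $k$ with $\log^{(k)}l\le1$.*

The explanation is that past episodes provide insurance. A learner willing to risk a loss $b$ in one episode can earn a larger amount $\kappa(b)$ if the target is close to the source. If it remembers that episode, it can risk these earnings in the next one and earn $\kappa(\kappa(b))$. We prove that each remembered episode permits exactly one more application of $\kappa$.

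### 1.1 Related Work

#### Negative Transfer

The closest work is Wu et al. (2021). Their TVTL bound concerns one strategy and assumes that its prior covers the truth. Chakraborty and Maity (2026) study the cost of adapting to sources of unknown quality in batch estimation. Doing well at favoured parameters subject to a cap on the maximal risk goes back to Hodges and Lehmann (1952) and Bickel (1983), who treat a single decision.

In online learning, the usual protection is to give the baseline most of the weight in a mixture (see Even-Dar et al., 2008). In our problem this device works with a window of order $\log l$. The idea of spending past gains as a risk budget appears in conservative bandits (Y. Wu et al., 2016).

#### Learning with Bounded Recall

Schneider and Vodrahalli (2024) show that the optimal per-round regret against experts is of order $w^{-1/2}$ with $w$ rounds of recall. Like one of their counterexamples, our converse repeats a block of rounds, with gaps that clear the learner's window. Lanzillotta et al. (2026) optimize the window of a continual learner under task drift. Our thresholds have a different origin, since they persist when the past is uninformative.

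#### Admissibility and Recurrence

Brown (1971) and Eaton (1992) connected admissibility with the recurrence of Markov processes. We use Eaton's chain and its partner on the sample space (Hobert and Robert, 1999). Under log loss, the flat-prior Gaussian predictor is admissible for $d\le2$ (Brown et al., 2008) and inadmissible for $d\ge3$ (Komaki, 2001; George et al., 2006). The last row of Table 1 is essentially this known fact. Recently, Takanashi and McAlinn (2026) related predictive regret to Dirichlet forms, and Li and Komaki (2026) built dominating priors from Markov potentials.

These works treat one prediction problem. Our one-episode estimates are quantitative forms of the same ideas. Our contribution is the law governing many episodes and the resulting memory thresholds.

### 1.2 Contributions

- We characterize the best safe gain up to constants that are uniform in the horizon, window, tolerance and sample sizes (Theorem 1).
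- We locate the critical window up to an additive constant. Just above it, a transfer strategy can be made safe at a vanishing cost per episode (Theorem 2 and Corollary 1).
- We show that a baseline prior of finite mass needs a logarithmic window (Theorem 3). In the Gaussian common-parameter model, the threshold is set by the number of shared coordinates (Theorem 4).

Section 2 sets up the problem and Section 3 states the results. Section 4 gives the algorithms, Section 5 concludes, and Section 6 contains the proofs.

## 2 Problem Formulation

Logarithms are natural unless a base is shown. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, $a_+=a\vee0$, and $\log_+a=(\log a)_+$. The symbol $C$ denotes a constant that may change between lines, and $\asymp$ means equality up to such constants. Unless stated otherwise, constants depend only on the model, the baseline prior and the radius $c$ introduced below.

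#### Time-variant Transfer Learning

Let $\{P_\theta\}_{\theta\in\Lambda}$ be a jointly measurable family of densities with respect to a $\sigma$-finite measure, indexed by a separable metric space $(\Lambda,\rho)$. The source data are $m\ge1$ samples $Z_s^{(1)},\dots,Z_s^{(m)}$ from $P_{\theta_s}$. Episode $i\in\{1,\dots,l\}$ consists of a sample $X_i$ followed by $Y_i=(Y_i^{(1)},\dots,Y_i^{(n_i)})$, with $n_i\ge1$, all from $P_{\theta_i}$. All samples are independent, and $\boldsymbol\theta=(\theta_s,\theta_1,\dots,\theta_l)$ is fixed and unknown.

The first sample $X_i$ is not scored. This convention, used by Liang and Barron (2004), allows baseline priors of infinite mass. A *predictor* for an episode is a conditional density $q(y|x)$. By the chain rule, this is the same as predicting the coordinates of $y$ sequentially.

A *strategy with window $w$* chooses its predictor $q_i$ as a measurable function of the source data and of episodes $i-w,\dots,i-1$. It may also use $i$, $l$ and an independent random seed. The mixture strategy of Wu et al. (2021) has window one. The expected regret of a strategy $Q$ is

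$$\mathcal R_{TV}(Q;\boldsymbol\theta)=\sum_{i=1}^l\mathbb E\log\frac{P_{\theta_i}(Y_i)}{q_i(Y_i|X_i)}.$$

The *baseline* $\hat Q$ ignores the source and the past. It has a $\sigma$-finite prior $\nu$, with posterior $\nu(d\theta|x)$, and predicts by $\hat q(y|x)=\int P_\theta(y)\,\nu(d\theta|x)$.

**Assumption 1 (Baseline).** The marginal $M(x)=\int P_\theta(x)\nu(d\theta)$ is positive and finite, and the regret of $\hat Q$ is finite at every $\boldsymbol\theta$.

#### Safe Transfer

The *gain* of $Q$ is $\mathcal G(Q;\boldsymbol\theta)=\mathcal R_{TV}(\hat Q;\boldsymbol\theta)-\mathcal R_{TV}(Q;\boldsymbol\theta)$. A negative gain is negative transfer.

**Definition 1 (Safety).** A strategy is *$\epsilon$-safe* if $\mathcal G(Q;\boldsymbol\theta)\ge-\epsilon$ for every $\boldsymbol\theta\in\Lambda^{l+1}$.

**Definition 2 (Guaranteed Gain).** Fix $c>0$. Call $\boldsymbol\theta$ *related* if $\rho(\theta_i,\theta_s)\le c$ for every $i$. Define

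$$\Gamma(l,w,\epsilon)=\sup_Q\ \inf_{\boldsymbol\theta\text{ related}}\mathcal G(Q;\boldsymbol\theta),$$

where the supremum is over $\epsilon$-safe strategies with window $w$.

Relatedness is the form of prior knowledge used in the Bernoulli example of Wu et al. (2021). Throughout, $0\le\epsilon\le l$.

## 3 Main Results

### 3.1 Characterization of the Guaranteed Gain

Starting from $\theta$, draw a sample from $P_\theta$ and then draw $\theta'$ from its posterior. This is one step of Eaton's chain,

$$R(\theta,d\theta')=\int P_\theta(x)\,\nu(d\theta'|x)\,dx.$$

The measure $\nu(d\theta)R(\theta,d\theta')$ is symmetric. We assume that the chain behaves like a $d$-dimensional random walk whose steps have index $\alpha$.

**Assumption 2 (Random Walk Conditions).** There are $d>0$, $\alpha\in(0,2]$ and $A<\infty$ such that, for all $\theta$, all $r\ge1$ and all integers $k\ge1$:

- (a) $\nu\{\theta':\rho(\theta,\theta')\le r\}\le Ar^d$;
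- (b) $\int\big(1\wedge\rho(\theta,\theta')^2/r^2\big)R(\theta,d\theta')\le Ar^{-\alpha}$;
- (c) $R^k(\theta,\cdot)\le Ak^{-d/\alpha}\,\nu$.

Gaussian means satisfy this with $\alpha=2$, and Section 3.5 gives further examples. Define $\kappa:[0,1]\to[0,1]$, extended to $0$ by continuity, by

$$\kappa(b)=\begin{cases}b^{1-d/\alpha},&d<\alpha,\\ 1/\log(e/b),&d=\alpha,\\ 1,&d>\alpha.\end{cases}$$

Let $\kappa_k$ be its $k$-fold iterate, with $\kappa_0(b)=b$.

**Theorem 1 (Guaranteed Gain with a Window).** Under Assumptions 1 and 2, for $0\le w\le l/2$,

$$\Gamma(l,w,\epsilon)\asymp l\,\kappa_{w+1}(\epsilon/l).$$

The upper bound holds for every $w$. The constants do not depend on $l$, $w$, $\epsilon$, $m$ or the $n_i$.

**Remark 1.** The lower bound uses one source sample. The upper bound holds even if $\theta_s$ is known and the gain is averaged over independent draws of the $\theta_i$ from $\nu$ restricted to a ball around $\theta_s$. Under that law the past says nothing about the current episode, so the dependence on $w$ comes entirely from safety. The proof also shows that no strategy, safe or not, guarantees a gain above $Cl$.

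### 3.2 The Critical Window

Define

$$w^*=\min\{w\ge0:\kappa_{w+1}(\epsilon/l)\ge1/2\}.$$

This is finite if $\epsilon>0$. It is zero if $d>\alpha$, even when $\epsilon=0$.

**Theorem 2 (Making a Strategy Safe).** Suppose Assumptions 1 and 2 hold and $w^*<\infty$. Let $Q^\circ$ be any strategy with window $w_0$, and let $2\le T\le l$ be an integer. There is an $\epsilon$-safe strategy $Q$ with window $T+(w^*\vee w_0)$ such that, for every related $\boldsymbol\theta$,

$$\mathcal R_{TV}(Q;\boldsymbol\theta)\le\mathcal R_{TV}(Q^\circ;\boldsymbol\theta)+Cl\,\frac{\log T}{T}+\hat{\mathcal R}_0.$$

Here $\hat{\mathcal R}_0$ is the regret of the baseline in the episodes $i\le w^*+1$.

**Corollary 1 (Sharp Threshold).** Under Assumptions 1 and 2 with $d\le\alpha$, fix $\epsilon>0$ and let $l\to\infty$. Then

$$w^*=\frac{\log\log l}{\log\frac{\alpha}{\alpha-d}}+O(1)\quad\text{if }d<\alpha,\qquad w^*=\log^*l+O(1)\quad\text{if }d=\alpha.$$

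- If $w-w^*\to-\infty$, then $\Gamma(l,w,\epsilon)=o(l)$.
- Suppose $w-w^*\to+\infty$ and the baseline's regret per episode is bounded. Then for every $Q^\circ$ with bounded window, some $\epsilon$-safe strategy with window $w$ has regret at most $\mathcal R_{TV}(Q^\circ;\boldsymbol\theta)+o(l)$, uniformly over related $\boldsymbol\theta$.

In particular, $Q^\circ$ can be the mixture strategy of Wu et al. (2021) with any prior.

### 3.3 Priors of Finite Mass

These short windows rely on the infinite mass of $\nu$.

**Theorem 3 (Finite Mass).** Suppose Assumption 1 holds and $\nu$ is a probability measure. Let $U$ be a closed ball of radius $c$ with $\nu(U)>0$. Then

$$\Gamma(l,w,\epsilon)\le(2w+1)\,\nu(U)^{-(w+1)}\,\epsilon.$$

Conversely, let $\epsilon>0$ and $1\le T\le l$. For every $Q^\circ$ with window $w_0$, some $\epsilon$-safe strategy with window $T+w_0$ has regret at most $\mathcal R_{TV}(Q^\circ;\boldsymbol\theta)+(2l/T)\log(2l/\epsilon)$ at every $\boldsymbol\theta$.

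The second statement is the standard two-expert mixture bound. The first shows that its logarithmic window cannot be shortened by more than a constant factor if a linear gain is wanted.

### 3.4 Common Parameters

Wu et al. (2021) also consider targets that share some coordinates exactly with the source. Let $P_\theta=\mathcal N(\theta,\mathbf I_d)$ and let $\nu$ be Lebesgue measure. Define $\Gamma_j$ as in Definition 2, but call $\boldsymbol\theta$ related when every $\theta_i$ agrees with $\theta_s$ in the first $j$ coordinates. The other coordinates are arbitrary.

**Theorem 4 (Common Parameters).** Let $1\le j\le d$ and $n_i\le n$. Take $\kappa$ for dimension $j$ and $\alpha=2$, and put $a=\kappa_{w+1}(\epsilon/l)$. For $w\le l/2$,

$$C^{-1}l\,a\le\Gamma_j(l,w,\epsilon)\le Cl\,a\log(e/a),$$

where $C$ depends on $j$ and $n$, and the right side is zero if $a=0$.

**Remark 2.** The two bounds differ by the factor $\log(e/a)$, which we have not removed. It does not affect the threshold. Up to an additive constant, a linear gain needs a window of $\log_2\log l$ for one shared coordinate and $\log^*l$ for two, whatever the total dimension.

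### 3.5 Examples

**Lemma 1.** Assumptions 1 and 2 hold in the following models.

1. Location families $P_\theta(z)=p(z-\theta)$ on $\mathbb R^d$ with Lebesgue measure and Euclidean distance, where $p$ is bounded and its characteristic function satisfies $1-|\chi(t)|^2\asymp\|t\|^\alpha$ near zero. Finite variance gives $\alpha=2$.
2. Vectors of $d$ independent Poisson counts with the Jeffreys prior and $\rho(\theta,\theta')=\|\sqrt{2\theta}-\sqrt{2\theta'}\|$. Here $\alpha=2$.

Thus the Gaussian rows of Table 1 also hold for logistic noise, Laplace noise and Poisson counts. A single Cauchy location parameter has $d=\alpha=1$, so its threshold is $\log^*l$. For Bernoulli data with the uniform prior and $c\le1/2$, Theorem 3 limits a safe learner with window one to a guaranteed gain of $3\epsilon/(4c^2)$, however many episodes it sees.

In location families the baseline has constant regret and is minimax (Liang and Barron, 2004; this also follows from Lemma 3(i) below). There, $\epsilon$-safe means exactly that the worst-case regret is within $\epsilon$ of the minimax value.

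## 4 Algorithms

In this section we assume $\epsilon>0$ or $d>\alpha$.

### 4.1 Reinvesting Past Gains

The following function measures how well a sample $x$ agrees with the source:

$$h(x)=\int h_0(\theta)\,\nu(d\theta|x),\qquad h_0(\theta)=\int\frac{\nu(d\theta'|Z_s^{(1)})}{(1+\rho(\theta,\theta'))^{d+1}}.$$

Note that $0<h\le1$. Let $Ku(x)=\int u(y^{(1)})\hat q(y|x)\,dy$. For a *stake* $b\in[0,1]$ with $\kappa(b)>0$, define

$$u_b=\sum_{k\ge0}e^{-bk}K^kh,\qquad q^{[b]}(y|x)=\hat q(y|x)\,\frac{u_b(y^{(1)})}{Ku_b(x)}.$$

This predictor is a Doob transform of the baseline. Section 6.1 gives a constant $C_1\ge1$ with $u_b\le C_1/\kappa(b)$. A constant $\lambda\in(0,1/2]$ is fixed in Section 6.2.

**Algorithm 1 (Reinvestment with window $w$).** Put $b_{\min}=\lambda\epsilon/l$ and $V_t=h(X_t)/(2C_1)$. In episode $i$:

1. Set $B\leftarrow b_{\min}$.
2. For $t=1\vee(i-w),\dots,i-1$, set $B\leftarrow b_{\min}+\kappa(B)V_t$.
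3. Set $B_i=B$ and predict with $q^{[B_i]}$.

All stakes lie in $[b_{\min},1]$. We call $I_i=\kappa(B_i)V_i$ the *income* of episode $i$.

**Remark 3.** The window limits which data may influence a prediction, as a data-retention rule would. It is not a limit on storage. Without it, step 2 can be run once through the whole history, keeping a single number.

### 4.2 Making a Given Strategy Safe

The next algorithm uses the income of Algorithm 1 to pay for a mixture with $Q^\circ$.

**Algorithm 2 (Safe version of $Q^\circ$).**

1. Run Algorithm 1 with window $w^*$.
2. For $i\le w^*+1$, put $\tilde q_i=\hat q$. Cut the remaining episodes into blocks of length $T$, the last possibly shorter.
3. In a block that starts at episode $t+1$, put $\sigma_{t+1}=1-e^{-I_t/T}$. Within the block, set
$$\tilde q_i=(1-\sigma_i)\hat q+\sigma_iq_i^\circ,\qquad\sigma_{i+1}=\sigma_i\,\frac{q_i^\circ(Y_i|X_i)}{\tilde q_i(Y_i|X_i)}.$$
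4. Predict with $q_i=\frac1Tq^{[B_i]}+(1-\frac1T)\tilde q_i$.

## 5 Conclusion

Past episodes protect against negative transfer even when they say nothing about the present task. Their value is described by the iterates of one function, which is determined by the Markov chain of the baseline. This gives four regimes for the required window: $\log l$, $\log\log l$, $\log^*l$ and zero. We have not determined the leading constants in Theorem 1. Nor have we treated targets that stay close to one another while drifting away from the source.

## 6 Proofs

### 6.1 Preliminary Estimates

Put $\beta=1-d/\alpha$ if $d<\alpha$, and $\beta=1/2$ otherwise. The function $\kappa$ is continuous and nondecreasing, and

$$\kappa(b)\ge b,\qquad\kappa(1\wedge tb)\le2t^\beta\kappa(b)\quad\text{for }t\ge1.\tag{1}$$

For $d=\alpha$, the second inequality follows from $\kappa(1\wedge tb)\le(1+\log t)\kappa(b)$ and $1+\log t\le2\sqrt t$.

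For $r\ge1$, let $\Delta_r=\log(1+\rho(\theta,\theta')/r)$. Then

$$\int(\Delta_r^2+\Delta_r^4)\,R(\theta,d\theta')\le Cr^{-\alpha}.\tag{2}$$

On $\{\rho\le r\}$ the integrand is at most $2\rho^2/r^2$, so Assumption 2(b) applies. On $\{2^kr<\rho\le2^{k+1}r\}$ it is at most $C(k+1)^4$, and this set has probability at most $A(2^kr)^{-\alpha}$. Summing over $k\ge0$ gives (2).

Assumption 2(a), summed over dyadic shells, gives $\nu(h_0):=\int h_0\,d\nu\le C$. By induction, $K^kh(x)=\int R^kh_0(\theta)\,\nu(d\theta|x)$. Assumption 2(c) therefore gives $K^kh\le Ck^{-d/\alpha}$ for $k\ge1$, and

$$h\le u_b\le1+C\sum_{k\ge1}e^{-bk}k^{-d/\alpha}\le C_1/\kappa(b).\tag{3}$$

Finally, let $\Theta'\sim R(\theta_i,\cdot)$ and $\Theta_s'\sim R(\theta_s,\cdot)$ be independent. Jensen's inequality, the triangle inequality and (2) give

$$\mathbb E\log\frac1{h(X_i)}\le(d+1)\,\mathbb E\log\big(1+\rho(\Theta',\Theta_s')\big)\le C+(d+1)\log\big(1+\rho(\theta_i,\theta_s)\big).\tag{4}$$

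### 6.2 Proof of Theorem 1: Lower Bound

If $\epsilon=0$ and $d\le\alpha$, the baseline attains the claimed bound of zero. Otherwise let $Q$ be Algorithm 1.

*One episode.* Since $Ku_b=e^b(u_b-h)$,

$$\log\frac{q^{[b]}(y|x)}{\hat q(y|x)}=\log u_b(y^{(1)})-\log u_b(x)-b-\log\Big(1-\frac{h(x)}{u_b(x)}\Big).$$

Set $b=B_i$. Given the source and the earlier episodes, $u_{B_i}$ is a fixed function, and $X_i$ and $Y_i^{(1)}$ have the same law. The first two terms are integrable by (3) and (4), so they cancel in expectation. What remains is $\log(u_b/Ku_b)$, the quantity of Donsker and Varadhan (1975). It plays the role of the unbiased risk estimate of Stein (1981).

By (3), $-\log(1-h/u_b)\ge\kappa(b)h/C_1$. Hence the expected gain in episode $i$ is at least $\mathbb E[2I_i-B_i]$.

*Safety.* Let $B_i^{(k)}$ be the stake computed with window $k$. Then $B_i^{(0)}=B_1^{(k)}=b_{\min}$ and

$$B_{i+1}^{(k+1)}=b_{\min}+\kappa(B_i^{(k)})V_i.$$

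By induction, $B_i^{(k)}$ is nondecreasing in $k$. It follows that $B_{i+1}\le b_{\min}+I_i$. Summing over episodes gives, for every $\boldsymbol\theta$,

$$\mathcal G(Q;\boldsymbol\theta)\ge-\lambda\epsilon+\sum_{i=1}^l\mathbb EI_i.\tag{5}$$

In particular, $Q$ is $\epsilon$-safe.

*Gain on related parameters.* Write $a_k=\kappa_k(\epsilon/l)$ and fix $i>w$. Define $t_0=1/\lambda$ and $t_{k+1}=2t_k^\beta/V_{i-w+k}$ for $0\le k\le w$. All $t_k$ are at least one. By (1),

$$\kappa(a_k/t_k)\,V_{i-w+k}\ge a_{k+1}/t_{k+1}.$$

Induction gives $B^{(k)}_{i-w+k}\ge a_k/t_k$ for $k\le w$, and then $I_i\ge a_{w+1}/t_{w+1}$.

For related $\boldsymbol\theta$, (4) gives $\mathbb E\log t_{k+1}\le\beta\,\mathbb E\log t_k+C$. Therefore

$$\mathbb E\log I_i\ge\log a_{w+1}+\beta\log\lambda-C_2\qquad(i>w),\tag{6}$$

with $C_2$ independent of $w$ and $\lambda$. Jensen's inequality gives $\mathbb EI_i\ge e^{-C_2}\lambda^\beta a_{w+1}$. There are at least $l/2$ such episodes, and $\epsilon\le l\,a_{w+1}$ by (1). So (5) yields

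$$\mathcal G(Q;\boldsymbol\theta)\ge\big(\tfrac12e^{-C_2}\lambda^\beta-\lambda\big)\,l\,a_{w+1}.$$

Since $\beta<1$, we can fix $\lambda$ small enough to make the bracket positive. ∎

### 6.3 Proof of Theorem 1: Upper Bound

For a finite measure $\pi$ on $\Lambda$, of mass $|\pi|$, define

$$\mathcal E^+(\pi)=\sup_q\int\mathbb E_\theta\log_+\frac{q(Y|X)}{\hat q(Y|X)}\,\pi(d\theta).$$

The supremum is over predictors for the episode lengths in use. If it is finite, define $\mathcal E(\pi)$ in the same way with $\log$ in place of $\log_+$. Otherwise put $\mathcal E(\pi)=\infty$. Both functionals are nonnegative and positively homogeneous, and $\mathcal E^+$ is monotone.

The next two lemmas follow the method of Blyth (1951). The logarithmic cutoff is adapted from Brown and Hwang (1982).

**Lemma 2.** Let $f>0$ be $\nu$-integrable. Put $L=\log(f(\theta)/f(\theta'))$ and

$$\mathcal J(f)=\iint f(\theta)L_+^2\,\nu(d\theta)R(\theta,d\theta').$$

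Then $\mathcal E(f\nu)\le\mathcal J(f)$ and $\mathcal E^+(f\nu)\le2\nu(f)+\mathcal J(f)$.

*Proof.* Assume $\mathcal J(f)<\infty$. Unmarked integrals are against $\nu(d\theta)P_\theta(x)P_\theta(y)\nu(d\theta'|x)\,dx\,dy$. Put $S=e^{-L}q(y|x)/\hat q(y|x)$. Integrating out $\theta$ gives

$$\int f(\theta)S\le\iiint M(x)\,q(y|x)\,f(\theta')\,\nu(d\theta'|x)\,dx\,dy=\nu(f).$$

The bound on $\mathcal E^+$ follows from $\log_+(q/\hat q)\le S+1+L_+^2$.

Also $\log(q/\hat q)\le S-1+L$, so $\mathcal E(f\nu)\le\int f(\theta)L$. By symmetry in $(\theta,\theta')$,

$$\int f(\theta)L=\int\big(f(\theta)-f(\theta')\big)L_+=\int f(\theta)(1-e^{-L})L_+\le\mathcal J(f).\qquad∎$$

By separability we can fix $\theta_s$ so that $U=\{\theta:\rho(\theta,\theta_s)\le c\}$ has positive mass. Write $\langle\theta\rangle=1\vee\rho(\theta,\theta_s)$ and $c'=c\vee1$.

**Lemma 3.** Under Assumptions 1 and 2:

- (i) For each $\eta>0$, some probability measure $\pi_0$ has $\mathcal E(\pi_0)\le\eta$.
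- (ii) For each $b\in(0,1]$, there is a function $f$ with $f\ge1$ on $U$, $\langle\theta\rangle^{-d-3}\le f\le C$, and $\mathcal J(f)+b\,\nu(f)\le C\kappa(b)$.

*Proof.* For $r\ge1$, let $f_r=(1\wedge r/\langle\theta\rangle)^{d+1}$. Summing over dyadic shells gives $\nu(f_r)\le Cr^d$. For this function $L_+\le(d+1)\Delta_r$, so (2) gives $\mathcal J(f_r)\le Cr^{-\alpha}\nu(f_r)$. Normalizing $f_r\nu$ for large $r$ proves (i).

For (ii), take $f=f_r$ with $r=c'b^{-1/\alpha}$ if $d<\alpha$, and with $r=c'$ if $d>\alpha$.

Now let $d=\alpha$. Put

$$r=c'b^{-1/d},\qquad N=1+\log(r/c'),\qquad v=1+\log_+(r/\langle\theta\rangle),\qquad f=f_rv^2/N^2.$$

We have $v\ge N$ on $U$ and $v\le CN$ everywhere. Also $N\le v+\log\langle\theta\rangle\le v\langle\theta\rangle$. These give the pointwise bounds on $f$.

Let $\Delta=\Delta_{\langle\theta\rangle}$, and let primes denote values at $\theta'$. Since $\log(\langle\theta'\rangle/\langle\theta\rangle)\le\Delta$, we have $v'\ge1\vee(v-\Delta)$. Hence

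$$v\log_+(v/v')\le v\Delta/v'\le\Delta(1+\Delta).$$

Next, $\log(f_r/f_r')\le(d+1)\Delta$. If this logarithm is positive, then $\langle\theta'\rangle>r$, so $v'=1$ and $v\le1+\Delta$. Together these bounds give $vL_+\le(d+3)\Delta(1+\Delta)$.

By (2) and summation over dyadic shells,

$$\mathcal J(f)\le\frac C{N^2}\int f_r\langle\theta\rangle^{-d}\,d\nu\le\frac CN,\qquad b\,\nu(f)\le\frac{Cbr^d}{N^2}\le\frac C{N^2}.$$

Finally, $1/N\le C\kappa(b)$. ∎

The next lemma is the main step. It uses only Assumption 1.

**Lemma 4 (One Iteration per Episode).** Let $\mu$ and $\pi_0$ be probability measures with $\mathcal E^+(\mu)<\infty$ and $\mathcal E(\pi_0)\le\eta$. For $b\ge0$, put

$$\mathcal C(b)=\inf_{\pi\ge\mu}\{\mathcal E(\pi)+b|\pi|\}.$$

Let $Q$ be $\epsilon$-safe with window $w$. Fix $\theta_s$, and let $G_i$ be the expected gain in episode $i$ when $\theta_1,\dots,\theta_l$ are drawn independently from $\mu$. Let $J\subseteq\{1,\dots,l\}$ be a nonempty residue class modulo $2w+1$. Then there are $b_0,\dots,b_{w+1}\ge0$ with

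$$b_0=\frac{\epsilon+l\eta}{|J|},\qquad b_{k+1}\le\mathcal C(b_k),\qquad\frac1{|J|}\sum_{i\in J}G_i\le b_{w+1}\wedge\mathcal E^+(\mu).$$

*Proof.* For $i\in J$, call $\{i-w,\dots,i\}$ a block, and call episode $i-w+k$ its position $k$. Indices below $1$ are dummy episodes with zero gain. Consecutive blocks are separated by $w$ episodes, so the window of an episode in one block never meets another block.

We draw the parameters independently under several schemes. Every law used has finite $\mathcal E^+$, so Fubini's theorem applies to the gains. By safety, the total expected gain is at least $-\epsilon$ under each scheme. In particular, each episode's expected gain is finite. An episode whose parameter is drawn from $\pi_0$ has expected gain at most $\eta$, because its predictor is chosen independently of that parameter.

For $0\le k\le w+1$, *scheme $k$* draws positions $0,\dots,k-1$ of every block from $\mu$, and all other episodes from $\pi_0$. Let $g_k$ be the expected gain at position $k$ under scheme $k+1$, averaged over the blocks. Changing the laws at later positions does not change $g_k$, because those positions are either in the future or outside the window. Moreover, position $w$ sees only its own block, so

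$$g_w=\frac1{|J|}\sum_{i\in J}G_i.$$

Put $b_k=b_0+g_0+\dots+g_{k-1}$. Safety under scheme $k$ gives

$$|J|(g_0+\dots+g_{k-1})+l\eta\ge-\epsilon,$$

which says that $b_k\ge0$. In particular $g_w\le b_{w+1}$. The bound $g_w\le\mathcal E^+(\mu)$ is immediate.

Now let $k\le w$, and take $\pi\ge\mu$ with $\mathcal E(\pi)<\infty$ and $|\pi|>1$. Modify scheme $k$ by drawing position $k$ of every block from

$$\pi'=(\pi-\mu)/(|\pi|-1).$$

Let $g'$ be the average expected gain at that position. Safety gives $g'\ge-b_k$.

The predictor used at position $k$ has the same law in this scheme as in scheme $k+1$. In both, it is independent of the current parameter. Since $\pi=\mu+(|\pi|-1)\pi'$, we obtain

$$g_k+(|\pi|-1)g'\le\mathcal E(\pi).$$

Hence $b_{k+1}=b_k+g_k\le\mathcal E(\pi)+|\pi|b_k$. This also holds for $\pi=\mu$, since $g_k\le\mathcal E(\mu)$. Taking the infimum over $\pi$ completes the proof. ∎

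To prove the upper bound, let $\mu$ be $\nu$ conditioned on $U$. The parameters in Lemma 4 are then related, so the guaranteed gain of $Q$ is at most $\sum_iG_i$.

Take $\pi=f\nu/\nu(U)$, with $f$ from Lemma 3(ii). Lemma 2 gives $\mathcal E^+(\mu)\le C$ and $\mathcal C(b)\le C\kappa(b)$ on $(0,1]$. The latter extends to $b=0$ by monotonicity of $\mathcal C$ and continuity of $\kappa$. With $\bar b_k=b_k\wedge1$ and $C\ge1$, Lemma 4 gives

$$\bar b_{k+1}\le C\kappa(\bar b_k),\qquad\frac1{|J|}\sum_{i\in J}G_i\le C\,\bar b_{w+1}.\tag{7}$$

Put $a_k=\kappa_k(1\wedge(\epsilon/l+\eta))$. Every nonempty class has $|J|\ge l/(4w+2)$, so $\bar b_0\le t_0a_0$ with $t_0=4w+2$. By (1) and (7), $\bar b_k\le t_ka_k$, where $t_{k+1}=2Ct_k^\beta$. Moreover,

$$t_{w+1}\le(2C)^{1/(1-\beta)}(4w+2)^{\beta^{w+1}},\tag{8}$$

which is bounded in $w$. Summing over the classes gives $\sum_iG_i\le Cl\,a_{w+1}$. By Lemma 3(i) we may let $\eta\to0$. ∎

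### 6.4 Proof of Theorem 2 and Corollary 1

Let $Q$ be Algorithm 2. An episode in the block starting at $t+1$ needs $I_t$, which depends on episodes $t-w^*,\dots,t$. It also needs the predictors $q_i^\circ$ used so far in that block. So $Q$ has window $T+(w^*\vee w_0)$.

Over a block, the mixture evaluated at the data telescopes:

$$\prod_i\tilde q_i=(1-\sigma_{t+1})\prod_i\hat q+\sigma_{t+1}\prod_iq_i^\circ.\tag{9}$$

The log loss of $\tilde q$ on the block therefore exceeds that of the baseline by at most $I_t/T$. By concavity of the logarithm and (5), for every $\boldsymbol\theta$,

$$\mathcal G(Q;\boldsymbol\theta)\ge\frac1T\Big(-\epsilon+\sum_{i=1}^l\mathbb EI_i\Big)-\frac1T\sum_{\text{blocks}}\mathbb EI_t\ge-\epsilon.$$

Now let $\boldsymbol\theta$ be related. Since $q_i\ge(1-1/T)\tilde q_i$, using $q_i$ in place of $\tilde q_i$ costs at most $2/T$ per episode. By (9), $\tilde q$ loses at most $\log(1/\sigma_{t+1})\le\log(2T/I_t)$ to $Q^\circ$ on a block.

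We have $t>w^*$ and $\kappa_{w^*+1}(\epsilon/l)\ge1/2$. So (6) bounds the expectation of this loss by $C\log T$. There are at most $2l/T$ blocks. In the episodes $i\le w^*+1$, $\tilde q$ has regret $\hat{\mathcal R}_0$ and $Q^\circ$ has nonnegative regret. This proves Theorem 2.

For the corollary, if $d<\alpha$ then $\kappa_k(b)=b^{\beta^k}$, which gives the formula for $w^*$. If $d=\alpha$, the reciprocals of the iterates follow the map $y\mapsto1+\log y$. For $z\ge2$, this map sends $[z,z+2]$ into $[\log z,\log z+2]$. The reciprocals thus stay within $2$ of the iterated logarithms of $l/\epsilon$ until they fall below $4$. Two more steps bring them below $2$. Hence $w^*=\log^*l+O(1)$.

If $w=w^*-r$ with $r\ge1$, minimality of $w^*$ gives $\kappa_{r-1}(\kappa_{w+1}(\epsilon/l))<1/2$. Since $\kappa_r(b)\to1$ for each $b>0$, it follows that $\kappa_{w+1}(\epsilon/l)\to0$ as $r\to\infty$. Theorem 1 then gives the first assertion. The second is Theorem 2 with $T=l\wedge(w-w^*-w_0)$. ∎

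### 6.5 Proof of Theorem 3

Lemma 2 with $f=1$ gives $\mathcal E(\nu)=0$. Apply Lemma 4 with $\theta_s$ the centre of $U$, $\mu=\nu(\cdot|U)$, $\pi_0=\nu$ and $\eta=0$. The choice $\pi=\nu/\nu(U)$ gives $\mathcal C(b)\le b/\nu(U)$. Each of the at most $2w+1$ classes therefore contributes at most $\nu(U)^{-(w+1)}\epsilon$.

For the converse, cut all episodes into blocks of length $T$. Predict with the mixture $\tilde q_i$ of Algorithm 2, starting each block with weight $1-e^{-\epsilon/l}\ge\epsilon/(2l)$. By (9), a block loses at most $\epsilon/l$ to the baseline and at most $\log(2l/\epsilon)$ to $Q^\circ$. There are at most $l\wedge(2l/T)$ blocks. ∎

### 6.6 Proof of Theorem 4

For the lower bound, run Algorithm 1 with $c=1$ on the first $j$ coordinates, and use the baseline on the others. The upper bound has three steps.

*Reduction to $d=j$.* Suppose $j<d$, and let $Q$ be $\epsilon$-safe with window $w$. Set the last $d-j$ coordinates of $\theta_s$ to zero. Draw those of each $\theta_i$ independently from the measure in Lemma 3(i) for dimension $d-j$. The data in these coordinates then act as an independent random seed.

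Factor $q_i$ into its marginal for the first $j$ coordinates of the scored samples and its conditional for the rest. Since $\hat q$ is a product, the gain splits accordingly. The second factor has expected gain at most $\eta$. The first factors therefore form a $j$-dimensional strategy with window $w$. It is $(\epsilon+l\eta)$-safe, and its guaranteed gain is at least that of $Q$ minus $l\eta$. As $\eta$ is arbitrary, we may assume $d=j$.

*A bound on $\mathcal C$ for a point mass.* Take $\theta_s=0$ and $\mu=\delta_0$. We show that, for $b\in(0,1]$,

$$\mathcal C(b)\le C\kappa(b)\log^{j/2}\big(e/\kappa(b)\big).\tag{10}$$

Let $\gamma$ be the standard Gaussian measure, with density $\phi$. Multiply the function of Lemma 3(ii) by a constant so that $\phi\le f\le C$. For $0<\tau\le1$, define

$$\gamma_\tau=\sum_{z\in\tau\mathbb Z^j}\tau^j\phi(z)\delta_z,\qquad\pi=f\nu-\gamma+\gamma_\tau.$$

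Then $\pi\ge\tau^j\phi(0)\delta_0$.

Write $M_\pi(x,y)=\int P_\theta(x)P_\theta(y)\pi(d\theta)$, and abbreviate $M_{f\nu}$ to $M_f$. The ratio $M_{\gamma_\tau}/M_\gamma$ is a Riemann sum, with mesh $\tau$, of a Gaussian density with covariance $\mathbf I_j/(n_i+2)$. By Poisson summation it differs from one by at most

$$\zeta=C_3e^{-1/((n+2)\tau^2)},$$

uniformly in the data, for some $C_3\ge1$. Choose $\tau^{-2}=(n+2)\log(eC_3/\kappa(b))$, so that $\zeta<\kappa(b)$. Then

$$M_\pi=(1+s)M_f,\qquad|s|M_f\le\zeta M_\gamma,\qquad|s|\le\zeta,$$

for a function $s(x,y)$. In particular, $|\pi|\le2\nu(f)$ and $\mathcal E^+(\pi)\le2\mathcal E^+(f\nu)$.

Let $q_f$ be the Bayes predictor for $f\nu$. For any predictor $q$, the inequality $t\log u\le u-t+t\log t$ gives

$$\int M_\pi\log\frac q{q_f}\le\int M_f\big[(1+s)\log(1+s)-s\big]\le\int M_fs^2\le\zeta^2.$$

Also,

$$\int M_\pi\log\frac{q_f}{\hat q}\le\mathcal J(f)+\zeta\int M_\gamma\Big|\log\frac{q_f}{\hat q}\Big|.$$

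The ratio $q_f/\hat q$ equals $F(x,y)/F(x)$, where $F$ denotes the mean of $f$ under the flat-prior posterior. Since $\phi\le f\le C$, Jensen's inequality gives $|\log F|\le C(1+\|\bar z\|^2)$, where $\bar z$ is the relevant sample mean. The last integral is therefore bounded by $C$.

Thus $\mathcal E(\pi)+b|\pi|\le C\kappa(b)$. Dividing $\pi$ by $\tau^j\phi(0)$ proves (10), which extends to $b=0$ by monotonicity. Taking $b=1$ also gives $\mathcal E^+(\delta_0)\le C$. This settles the case $j\ge3$, where $a=1$.

*Iteration.* Let $j\le2$, and put $\psi(u)=u\log(e/u)$. On $[0,1]$ this function is concave and increasing, and $u\le\psi(u)\le2\sqrt u$. Suppose $b\le1\wedge t\psi(u)$ with $t\ge1$. We claim that

$$\kappa(b)\log^{j/2}\big(e/\kappa(b)\big)\le C\sqrt t\,\psi(\kappa(u)).\tag{11}$$

For $j=1$, the left side is at most

$$\sqrt{\psi(b)}\le\sqrt{t\,\psi(\psi(u))}\le\sqrt{tu}\,\log(e/u)\le2\sqrt t\,\psi(\sqrt u).$$

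For $j=2$, the left side is $\psi(\kappa(b))$. By (1), $\kappa(b)\le C\sqrt t\,\kappa(\sqrt u)\le C\sqrt t\,\kappa(u)$. Concavity of $\psi$ then gives (11).

Apply Lemma 4, with $a_k$ and $\bar b_k$ as at the end of Section 6.3. By (10) and (11), $\bar b_k\le t_k\psi(a_k)$, where $t_0=4w+2$ and $t_{k+1}=C\sqrt{t_k}$. As in (8), $t_{w+1}\le C$. Summing over the classes and letting $\eta\to0$ gives $\Gamma_j\le Cl\,\psi(a)$. ∎

## References

- Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*.
- Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.*, 22.
- Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42.
- Brown, L. D., George, E. I., and Xu, X. (2008). Admissible predictive density estimation. *Ann. Statist.*, 36.
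- Brown, L. D. and Hwang, J. (1982). A unified admissibility proof. In *Statistical Decision Theory and Related Topics III*.
- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Donsker, M. D. and Varadhan, S. R. S. (1975). Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 28.
- Eaton, M. L. (1992). A statistical diptych: Admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.*, 20.
- Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning*, 72.
- George, E. I., Liang, F., and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.*, 34.
- Hobert, J. P. and Robert, C. P. (1999). Eaton's Markov chain, its conjugate partner and P-admissibility. *Ann. Statist.*, 27.
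- Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23.
- Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika*, 88.
- Lanzillotta, G., Samiei, M., Precup, D., Pascanu, R., and Vernade, C. (2026). To retain or to adapt? Generalizing continual learning. arXiv:2607.05609.
- Li, X. and Komaki, F. (2026). Markov potential priors and admissibility for prediction in Gamma models. arXiv:2611.19374.
- Liang, F. and Barron, A. (2004). Exact minimax strategies for predictive density estimation, data compression, and model selection. *IEEE Trans. Inform. Theory*, 50.
- Schneider, J. and Vodrahalli, K. (2024). Online learning with bounded recall. In *ICML*.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9.
- Takanashi, K. and McAlinn, K. (2026). An entropy-energy identity for predictive Kullback–Leibler regret in infinitely divisible location models. arXiv:2605.27253.
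- Wu, X., Manton, J. H., Aickelin, U., and Zhu, J. (2021). A Bayesian approach to (online) transfer learning: Theory and algorithms. arXiv:2109.01377.
- Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. (2016). Conservative bandits. In *ICML*.

## Appendix

### A.1 Proof of Lemma 1

*Location families.* Here $M=1$. A step of $R$ is $\xi-\xi'$, where $\xi$ and $\xi'$ are independent with density $p$. Its characteristic function is $|\chi|^2$.

For real $z$,

$$1\wedge\frac{z^2}{r^2}\le Cr\int_0^{1/r}(1-\cos tz)\,dt.$$

Applying this to each coordinate of the step and taking expectations gives (b). Condition (a) is immediate.

Since $p$ is a bounded density, $\chi\in L^2$ and $\sup_{\|t\|\ge1}|\chi(t)|<1$. The hypothesis gives $|\chi(t)|^2\le e^{-\|t\|^\alpha/C}$ for $\|t\|\le1$. By Fourier inversion, the density of $R^k(\theta,\cdot)$ is at most $C\int|\chi|^{2k}\le Ck^{-d/\alpha}$. This is (c).

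Let $\mathrm H$ denote differential entropy. With $\xi_0,\dots,\xi_n$ independent copies of $\xi$, the baseline's regret in an episode with $n$ scored samples is

$$\mathrm H(\xi_1-\xi_0,\dots,\xi_n-\xi_0)-n\,\mathrm H(\xi).$$

By (2), $\xi-\xi'$ has a finite logarithmic moment, and by Fubini's theorem so does $\xi$. Both densities above are bounded and have finite logarithmic moments. Both entropies are therefore finite.

*Poisson counts.* The prior $\prod_k\theta_k^{-1/2}d\theta_k$ is a multiple of Lebesgue measure in the coordinates $\sqrt{2\theta_k}$, which gives (a). In each coordinate the posterior is $\mathrm{Gamma}(x+\frac12,1)$, so $M$ is positive and finite. The predictive probabilities are ratios of Gamma functions times exponential factors. Their logarithms grow at most quadratically in the counts, so the regret is finite.

Under $R$, each coordinate $2\theta'$ is a mixture of $\chi^2_{2x+1}$ laws with $x\sim\mathrm{Poisson}(\theta)$. This is the law of $(\sqrt{2\theta}+W)^2$ with $W$ standard normal. In the coordinates $\sqrt{2\theta}$, the chain is therefore a Gaussian random walk reflected at zero. Its steps have second moment at most $d$, and its $k$-step density is at most $Ck^{-d/2}$. These facts give (b) and (c) with $\alpha=2$. ∎
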